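# Recovery of Continuous Conformations in Cryo-EM with Unknown Poses: Sharp Thresholds on the Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery guarantee for Multi-CryoGAN requires the true and the reconstructed conformation laws to be atomic, and leaves the continuous case open. We treat that case with unknown poses, for nonnegative, compactly supported densities, in the continuous-domain model with a known noise law. The reconstructed law may be arbitrary. The true conformations must satisfy an explicit asymmetry condition, which holds on an open dense set and has a weak and a strong form. Under the weak form, matching the measurements recovers every law with fewer than two degrees of freedom, for arbitrary unknown pose densities. Under the strong form and uniform poses, it recovers every law with at most two. Both thresholds are sharp. Recovery can fail with three degrees of freedom under the strong form, with two under the weak form, and with one if no condition is imposed.

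**Keywords:** Cryo-EM, Inverse problem, Identifiability, Distribution matching, Continuous conformations

## 1 Introduction

A Cryo-EM dataset shows each copy of a molecule once, from an unknown direction. When the molecule is flexible, the object to recover is a probability law on 3D shapes. Multi-CryoGAN, due to Gupta, Phan, Yoo and Unser [1], trains a generator of shapes until its simulated images have the same distribution as the data. This is justified only if the image distribution determines the law of the shapes.

Theorem 1 of [1] asserts that it does when both laws are atomic. That excludes the continuous motions for which the method was designed. It also excludes every nonconstant continuous generator with a uniform latent variable. The authors leave the continuous case to future work.

In this paper, we determine how many degrees of freedom can always be recovered. The answer depends on the asymmetry of the true conformations. Call a direction *critical* if the centroids of the slices perpendicular to it lie in a plane parallel to it. A shape is *regular* if it has finitely many critical directions. It is *nondegenerate* if it has none, and only finitely many complex ones (Section 3.2). Our results are as follows.

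| True conformations | Recovery holds (Theorem 1) | Recovery can fail, even with uniform poses (Proposition 8) |
|---|---|---|
| nondegenerate | at most 2 degrees of freedom, uniform poses | 3 parameters |
| regular | fewer than 2, any pose densities | 2 parameters |
| unrestricted | not treated here | 1 parameter |

The conditions concern single conformations, so the motion need not be generic. The generator may have any dimension and may produce degenerate shapes.

Two degrees of freedom is the difficult case, because different laws can then share all the images in an open set. We prove that such an overlap forces the conformations to be projections of one four-dimensional object, at the level of their moments. A potential estimate in projective space then separates the laws.

## 2 Related Work

**Recovery of a Single Structure.** Panaretos [2] studied the identification of one shape from uniformly oriented projections. CryoGAN [3] adds noise, shifts and the contrast transfer function (CTF). Kurlberg and Zickert [4] prove uniqueness in a model with a curved Ewald sphere. Balanov *et al.* [5] recover a generic volume in a spherical-shell model from three moments.

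**Heterogeneous Samples.** Bandeira *et al.* [6] analyze generic finite mixtures by invariant theory. The mean and covariance of a continuous law are estimated in [7, 8], and distribution matching with a local stability analysis is developed in [9]. We know of no earlier guarantee for general non-atomic laws with unknown poses.

The proof in [1] quotes from [3] that distinct shapes have mutually singular projection laws. In that generality the statement is false: two homogeneous prolate spheroids with equal masses and equal short axes share an open set of views. We do not use it. Lemma 1 below replaces it for regular shapes.

**Asymmetry and Ambiguity.** The absence of real critical directions is the *PB-asymmetry* of Elbau and Schmutz [10]. They use it, with infinitesimal common-line equations, to recover the rotational motion of one rigid object. Lemma 1 is a computation of the same kind for two objects. Our one-parameter counterexample is a version of the prolate–oblate ambiguity of stereology [11].

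**Borrowed Ideas.** The removal of noise by characteristic functionals follows [1, 3]. The picture of a threefold swept out by surfaces that meet in lines comes from twistor theory [12], although none of its results is used. Backprojection to a Riesz potential and the density theorems in Lemma 7 are classical.

## 3 Background and Preliminaries

### 3.1 Image-Formation Model

A *shape* is a nonzero, nonnegative, compactly supported $f\in L_2(\mathbb R^3)$ with centroid at the origin. We write $[f]$ for its class under $O(3)$. A *pose* is a $3\times2$ matrix $R$ with orthonormal columns. The poses form a manifold $\mathcal V\cong SO(3)$. The projection $P_Rf$ is the image of the density $f$ under $R^{\mathsf T}$. A measurement is

$$y=C_{c}*S_{\mathbf t}P_Rf+n\in L_2(\mathbb R^2),\tag{1}$$

where $S_{\mathbf t}$ is a shift, $C_c$ is the CTF and $n$ is noise.

**Stochastic Modeling.** The data come from a random tuple $(f,R,\mathbf t,c)$, and the simulated images from a random tuple $(g,Q,\mathbf t',c')$. The entries of a tuple may be dependent. In particular, the shift absorbs any offset of the centroid. We denote the laws of $[f]$ and $[g]$ by $\mathbb P^{\rm data}_{\rm conf}$ and $\mathbb P^{\rm gen}_{\rm conf}$, and the laws of the measurements by $\mathbb P^{\rm data}_{\rm meas}$ and $\mathbb P^{\rm gen}_{\rm meas}$.

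### 3.2 Moment Maps

For $N\ge2$, the *moment map* of $f$ is

$$F^N(k)=\big(|k|^2,\,p_0,\,p_2(k),\dots,p_N(k)\big),\qquad p_j(k)=\int (k\cdot x)^jf(x)\,dx .$$

Let $\mathcal P=\mathcal P_N$ be the affine space of all such maps, with arbitrary real forms $p_j$ of degree $j$. The projection $P_Rf$ has moment map $F^N\circ R$. We call $F,G\in\mathcal P$ *congruent*, and write $F\sim G$, if $G=F\circ O$ for some $O\in O(3)$. Moments determine a compactly supported density, and $O(3)$ is compact. Hence $[f]=[g]$ if and only if $F^N\sim G^N$ for all $N$.

**Critical Directions.** A point $[k]\in\mathbb{CP}^2$ is *critical* for $F\in\mathcal P$ if the Jacobian $dF(k)$ has rank less than three. The critical sets of the maps $F^N$ are algebraic and decrease with $N$, so they stabilize. Their limit is the critical set of $f$.

A real $[k]$ is critical for $f$ exactly when some $v\perp k$, $v\neq0$, satisfies $\int(v\cdot x)(k\cdot x)^jf\,dx=0$ for all $j$. This is the centroid condition of Section 1.

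A shape or moment map is **regular** if it has finitely many real critical directions. It is **nondegenerate** if it has no real critical direction and finitely many complex ones. A mirror-symmetric shape is not regular, and an axis of rotational symmetry is critical.

Nondegeneracy is generic. The pairs $([k],[v])$ with $k\cdot v=0$ form a complex projective threefold. Each pair imposes the $N-1$ independent linear conditions $dp_j(k)v=0$. Thus the maps with any critical direction lie in an algebraic set of codimension at least $N-4$. Finitely many moments can be perturbed freely by multiplying $f$ by a polynomial close to $1$. Taking $N=5$, we see that the nondegenerate shapes contain an open dense subset of the shapes supported in any given ball.

### 3.3 Degrees of Freedom

Let $\mathcal H^2$ be two-dimensional Hausdorff measure. A law on shapes has **at most two degrees of freedom** if, for every $N$, there is a Borel set $E_N\subset\mathcal P_N$ of $\sigma$-finite $\mathcal H^2$-measure such that $F^N$ is almost surely congruent to a member of $E_N$. It has **fewer than two** if one can take $\mathcal H^2(E_N)=0$.

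A *$d$-parameter law* is the law of $[\Gamma(z)]$, where $z\in\mathbb R^d$ is random and $\Gamma$ is a shape-valued map that is locally Lipschitz into $L_2$ of a ball. Countable mixtures of one-parameter laws, including all atomic laws, have fewer than two degrees of freedom. Countable mixtures of two-parameter laws have at most two.

We use the following facts about semialgebraic sets [13]. A semialgebraic map is analytic on each stratum of a finite stratification, and hence Lipschitz on each of countably many pieces. Semialgebraic families admit semialgebraic choices of points. Their finite members have uniformly bounded size.

## 4 Method

Throughout this section, $N$ is fixed.

### 4.1 Matching Projections

A pair $(R,Q)\in\mathcal V^2$ is a *match* of $F,G\in\mathcal P$ if $F\not\sim G$, $F\circ R=G\circ Q$, and the plane $\operatorname{im}R$ contains no real critical direction of $F$. The group $O(2)$ acts freely on matches by right multiplication.

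**Lemma 1.** *Any $F,G\in\mathcal P$ have finitely many matches modulo $O(2)$.*

*Proof.* The matches form a semialgebraic set. If there are infinitely many orbits, this set contains an analytic arc $(R,Q)$ that is nowhere tangent to the orbits. After multiplication by a path in $SO(2)$, we have $R^{\mathsf T}\dot R=0$. Let $r,q$ be unit normals to the two planes, and let $J$ be the rotation by $\pi/2$. Then

$$\dot R=r\alpha^{\mathsf T},\quad \dot r=-R\alpha,\qquad \dot Q=q\beta^{\mathsf T}+\gamma QJ,\quad\dot q=-Q\beta,$$

with $(\alpha,\beta,\gamma)\neq0$. Put $Y=F\circ R=G\circ Q$, $F'(x)=dF(Rx)r$ and $G'(x)=dG(Qx)q$. Differentiation along the arc gives

$$(\alpha\cdot x)F'(x)=(\beta\cdot x)G'(x)+\gamma\,dY(x)Jx .$$

For real $x\ne0$, the vector $F'(x)$ and the two columns of $dY(x)$ are independent. Taking $x\perp\beta$ gives $\gamma=0$ and $\alpha\cdot x=0$. Hence $\beta\neq0$, $\alpha=c\beta$ for a scalar function $c$, and $G'=cF'$.

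Differentiate the last identity along the arc and evaluate it at $x\perp\beta$. This gives

$$-dY(x)\beta=\dot c\,F'(x)-c^2\,dY(x)\beta,$$

so $c=\pm1$. After changing the sign of $q$ if necessary, $\alpha=\beta$. The orthogonal matrices $[R,r]$ and $[Q,q]$ then solve the same equation $\dot X=X\Omega$. Therefore $Q=OR$ for a constant $O\in O(3)$. It follows that $F=G\circ O$ on a union of planes with nonempty interior, and hence everywhere. This contradicts $F\not\sim G$. $\square$

Consequently, there are finitely many semialgebraic partial maps $(F,G)\mapsto(R_m,Q_m)$ that list all matches modulo $O(2)$. We call them *branches*.

**Lemma 2.** *Fix $G\in\mathcal P$ and $Z\subset\mathcal P$ with $\mathcal H^2(Z)=0$. The poses $Q$ that occur in a match of some $F$ with $G$, where $F$ is congruent to a member of $Z$, form a null set.*

*Proof.* We may take $F\in Z$. Each map $F\mapsto\operatorname{im}Q_m(F,G)$ is Lipschitz on countably many pieces. It therefore sends $Z$ to a null subset of the two-dimensional Grassmannian. $\square$

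### 4.2 Lifting to Four Dimensions

We begin with two algebraic facts.

**Lemma 3.** *Let $F$ be nondegenerate. Let $X$ be a polynomial map with $X(k)\in\operatorname{im}dF(k)$ on a nonempty open subset of $\mathbb R^3$. Then $X=dF\cdot\eta$ for a unique polynomial vector field $\eta$.*

*Proof.* The solution $\eta$ is unique and rational. By Cramer's rule, its product with each $3\times3$ minor of $dF$ is polynomial. These minors have finitely many common zeros in $\mathbb{CP}^2$, so they have no common factor. $\square$

Below, $s$ ranges over a ball $S\subset\mathbb R^d$. We write $d_s$ for the exterior derivative in $s$, and $\partial_v$ for the derivative in the direction $v\in\mathbb R^d$.

**Lemma 4.** *Let $\psi_s$ be a linear form and $q_s$ a form of degree $j$ in a variable $k$, both analytic in $s$. Suppose that the forms $\partial_v\psi_s$ span a space of dimension at least two for every $s$, and that $d_sq\wedge d_s\psi=0$. Then $q_s(k)=\Phi(k,\psi_s(k))$ for a form $\Phi$ of degree $j$ that does not depend on $s$.*

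*Proof.* We have $\partial_vq\,\partial_{v'}\psi=\partial_{v'}q\,\partial_v\psi$, and independent linear forms are coprime. Hence $d_sq=q'\,d_s\psi$, where $q'$ has degree $j-1$, or vanishes if $j=0$. Applying $d_s$ gives $d_sq'\wedge d_s\psi=0$. By induction, $q'=\Phi'(k,\psi)$. If $\Phi''$ is the homogeneous antiderivative of $\Phi'$ in its last variable, then $q-\Phi''(k,\psi)$ does not depend on $s$. $\square$

**Good Families.** Consider analytic families $F_s,G_t\in\mathcal P$ and $R_{st},Q_{st}\in\mathcal V$, defined near $(s_0,t_0)$, such that

$$F_s\circ R_{st}=G_t\circ Q_{st}.\tag{2}$$

Put $L=\operatorname{im}R$ and $L'=\operatorname{im}Q$. We call the family *good* if the following conditions hold.

- (G1) Every $F_s$ is nondegenerate.
- (G2) The maps $t\mapsto L_{st}$ and $s\mapsto L'_{st}$ are submersions to the Grassmannian.
- (G3) For some $x_0$, the space $\operatorname{im}dF(Rx_0)+\operatorname{im}dG(Qx_0)$ has dimension four at $(s_0,t_0)$.

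We shrink the parameter domains whenever needed.

Choose analytic linear forms $\phi_{st},\phi'_{st}$ with kernels $L,L'$, and a vector $z'$ with $\phi'(z')=1$. Set $\lambda_v(x)=-(\partial_v\phi')(Qx)$. By (G2), the $\lambda_v$ span the linear forms on $\mathbb R^2$. Differentiating (2) gives

$$\partial_vF(Rx)\equiv\lambda_v(x)\,dG(Qx)z'\pmod{\operatorname{im}dF(Rx)}.\tag{3}$$

By (G3), the map $\mathbf F(s,k)=F_s(k)$ therefore has rank four at $(s,Rx)$ for $x$ near $x_0$.

A *lift* of the family $F_s$ consists of a polynomial map $\Phi$ on $\mathbb R^4$ with homogeneous components, and injective linear maps $\iota_s:\mathbb R^3\to\mathbb R^4$, analytic in $s$, such that $F_s=\Phi\circ\iota_s$.

**Proposition 5.** *In a good family, $F_s$ has a lift near $s_0$.*

*Proof.* **Step 1: the variations are proportional to linear forms.** Choose four target coordinates in which (G3) still holds. In these coordinates, put $\Delta_v(k)=\det(dF_s(k),\partial_vF_s(k))$. By (3),

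$$\Delta_v(Rx)=\lambda_v(x)M(x),\qquad M(x_0)\neq0 .$$

For fixed $s$, write $\Delta_v=h\,\ell_v$, where $h$ is the greatest common divisor of the $\Delta_v$. The forms $\ell_v$ have finitely many common zeros in $\mathbb{CP}^2$. By (G2), the complexification of some $L_{st}$ avoids them. For that $t$, the tuples $(\ell_v\circ R)_v$ and $(\lambda_v)_v$ are proportional, and neither has a common factor. Thus the $\ell_v$ are linear. For every $t$, it now follows that

$$\lambda_v=e\,\ell_v\circ R,\qquad e=e(s,t)\ne0 .$$

The tuple $(\ell_v)_v$ spans the one-dimensional solution space of the linear system $\Delta_v\ell_{v'}=\Delta_{v'}\ell_v$. It can therefore be chosen analytic in $s$, and it does not depend on $t$.

This step did not use (G1), so we may exchange the two families. After rescaling $\phi$, we obtain linear forms $\ell'_w$, depending only on $t$, such that

$$(\partial_w\phi)(Rx)=\ell'_w(Qx)\tag{4}$$

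for every direction $w$ in the $t$-space.

**Step 2: the equations of the planes are first integrals.** Fix $v,v'$. By (3), the vector $\ell_{v'}\partial_vF-\ell_v\partial_{v'}F$ lies in $\operatorname{im}dF$ on all the planes $L_{st}$. These planes cover an open set. By Lemma 3, the vector equals $dF\cdot\eta$, and $\eta$ is quadratic by homogeneity. The vector field

$$\xi=\ell_{v'}\partial_v-\ell_v\partial_{v'}-\eta\cdot\nabla_k$$

on $S\times\mathbb R^3$ annihilates $\mathbf F$ and does not depend on $t$. We claim that $\xi\phi=0$ for every $t$.

On the hypersurface $Z_t=\{\phi=0\}$, define $\pi(s,Rx)=Qx$, so that $\mathbf F=G_t\circ\pi$ there. For $x$ near $x_0$, the kernel of $d\mathbf F$ has dimension $d-1$. It contains the kernel of $d\pi$, which has dimension at least $d-1$. The two kernels are therefore equal. Hence $\xi$ is tangent to $Z_t$ and $\xi\pi=0$. Both statements are polynomial in $x$, so they hold on all of $Z_t$.

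It follows that $\xi\phi=\kappa\phi$, where $\kappa$ is linear in $k$. Differentiating in $t$ gives $\xi\,\partial_w\phi=\kappa\,\partial_w\phi$ on $Z_t$. By (4), the left side equals $\xi(\ell'_w\circ\pi)=0$. So $\kappa$ vanishes on $L$, and $\xi\phi=c(s,t)\phi^2$.

Suppose that $\lambda_v,\lambda_{v'}$ are independent. Then $\ell_v,\ell_{v'}$ have a common real zero $o\notin L$, and $dF(o)\eta(o)=0$. Since $F_s$ has no real critical direction, $\eta(o)=0$. Thus $\xi$ vanishes at $(s,o)$ while $\phi$ does not, and $c=0$. Such pairs $(v,v')$ are dense and $\xi$ is bilinear in them, which proves the claim.

**Step 3: a fourth first integral.** By (G2), three of the forms $\phi_{st}$, for fixed values of $t$, are independent. Use them as new linear coordinates $k$, depending on $s$. Then $\eta=0$. Let $\ell(k)$ be the one-form $v\mapsto\ell_v(k)$ on $S$. We now have

$$d_sF\wedge\ell=0,\qquad d_s\phi\wedge\ell=0 .\tag{5}$$

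It suffices to find a linear form $\psi_s$ with $d_s\psi=b\,\ell$, where $b=b(s)$ is nowhere zero. Indeed, Lemma 4 then gives $F_s(k)=\Phi(k,\psi_s(k))$, which is a lift.

Suppose first that $\phi_{st}$ depends on $s$ for some $t$. By (5) and coprimality, $d_s\phi=b\,\ell$ with $b\not\equiv0$. We have $db\wedge\ell(k)=-b\,d_s\ell(k)$, and the one-forms $\ell(k)$ span at least two dimensions. Hence $|db|\le C|b|$ locally, so $b$ is nowhere zero. We take $\psi=\phi$.

Otherwise, every $L_{st}=L_t$ is independent of $s$. Since $\xi\pi=0$, each component of $\pi$ satisfies $d_s\pi_j=b_j\ell$ on $L_t$. By (G2), some $b_j$ is nonzero at $(s_0,t_0)$. Consequently, for each plane $L$ near $L_{t_0}$, there is a nowhere-zero function $b_L(s)$ such that $b_L\ell(k)$ is closed for all $k\in L$. Normalize so that $L_{t_0}=\{k_3=0\}$ and $b_{L_{t_0}}=1$. We show that $\ell(e_3)$ is closed too. A primitive of $\ell$ is then the required $\psi$.

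It is enough to check closedness on small surfaces in $S$ on which $\ell(e_1),\ell(e_2)$ are independent. On such a surface, choose coordinates in a disc with $\ell(e_i)=ds_i$ for $i=1,2$. Write

$$\ell(e_3)=\alpha\cdot ds,\qquad d_s\ell(e_3)=\tau\,ds_1\wedge ds_2 .$$

For $L=\{k_3=u_1k_1+u_2k_2\}$ with $u$ small, both forms $b_L(ds_i+u_i\,\alpha\cdot ds)$ are closed. Solving these two equations gives

$$d\log b_L=\frac{\tau}{1+u\cdot\alpha}\,(u_1\,ds_2-u_2\,ds_1).$$

This form is closed. With $\partial_u=u\cdot\nabla_s$, that means

$$(1+u\cdot\alpha)\,\partial_u\tau=\tau\;u\cdot\partial_u\alpha .$$

Comparing degrees in $u$, we find that $\tau$ is constant and that $\tau\,u\cdot\partial_u\alpha=0$.

Suppose that $\tau\neq0$. Then $\alpha(s)-\alpha(s^*)=\frac\tau2J(s-s^*)$. For $k^*=(-\alpha(s^*),1)$, the form $\ell(k^*)$ is nonzero away from $s^*$ and annihilates $s-s^*$. By (5), $F_s(k^*)$ is constant along rays from $s^*$, and hence constant. The multiples of the points $k^*$ fill an open set, so $F_s$ is constant on the surface. This contradicts (3). Therefore $\tau=0$. $\square$

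The next lemma places the second family in the same lift.

**Lemma 6.** *Consider a good family and any lift $(\Phi,\iota_s)$ of $F_s$ near $s_0$. There is a linear map $\jmath:\mathbb R^3\to\mathbb R^4$ with*

$$\Phi\circ\jmath=G_{t_0},\qquad \jmath\,Q_{s_0t_0}=\iota_{s_0}R_{s_0t_0}.$$

*It is isolated among the linear solutions of the first equation.*

*Proof.* Fix $t=t_0$. Since $\mathbf F$ has rank four at $(s,R_sx)$ for $x$ near $x_0$, the derivative $d\Phi$ is injective at $\iota_sR_sx$. After linear changes of variables, we may write $Q_sx=(x,\chi_s(x))$. By (G2), the forms $\partial_v\chi$ span two dimensions.

If $\partial_v\chi(x)=0$, the identity $\Phi(\iota_sR_sx)=G(Q_sx)$ gives $\partial_v(\iota_sR_sx)=0$. So Lemma 4 applies to each component of $\iota_sR_sx$. It yields $\iota_sR_s=\jmath Q_s$ with $\jmath$ independent of $s$. The planes $L'_s$ cover an open set, whence $\Phi\circ\jmath=G$. Finally, $\Phi$ is locally injective at $\jmath k$ for all $k$ near $Qx_0$. Such $k$ span $\mathbb R^3$, so $\jmath$ is isolated. $\square$

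### 4.3 A Potential Estimate

For $a\in\mathbb{RP}^3$, let $\sigma_a$ be the uniform law on the two-planes in $a^\perp\subset\mathbb R^4$.

**Lemma 7.** *Let $\alpha,\beta$ be finite measures on $\mathbb{RP}^3$. Suppose that $\alpha$ is concentrated on a compact set $X$ with $\mathcal H^2(X)<\infty$ and $\beta(X)=0$. If $\int\sigma_a\,d\alpha(a)\le C\int\sigma_b\,d\beta(b)$, then $\alpha=0$.*

*Proof.* Let $\delta$ be the sine of the angle between two lines. Up to a constant, it is the Euclidean distance between their projection matrices.

Given a plane $\Pi$, choose a uniform point $y$ on the projective line $\Pi^\perp$. If $\Pi$ has law $\sigma_a$, then $y$ has density proportional to $\delta(a,y)^{-2}$. Hence, for almost every $y$,

$$\int\delta(a,y)^{-2}d\alpha(a)\le C\int\delta(b,y)^{-2}d\beta(b).$$

The average of $\delta(a,\cdot)^{-2}$ over the ball $B_\varepsilon=B(a_0,\varepsilon)$ is comparable to $\max(\varepsilon,\delta(a,a_0))^{-2}$. Averaging the inequality gives

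$$\int_\varepsilon^\infty\frac{\alpha(B_r)}{r^3}\,dr\le C'\int_\varepsilon^\infty\frac{\beta(B_r)}{r^3}\,dr .$$

Since $\beta(X)=0$, Besicovitch's theorem [14, Theorem 2.12] gives $\beta(B_r)=o(\alpha(B_r))$ for $\alpha$-almost every $a_0$. At these points, the left integral therefore stays bounded as $\varepsilon\to0$. It follows that $\alpha(B_r)=o(r^2)$.

A set $A$ on which the upper two-dimensional density of $\alpha$ is at most $\lambda$ satisfies $\alpha(A)\le4\lambda\mathcal H^2(A)$ [14, Theorem 6.9]. Letting $\lambda\to0$ gives $\alpha(X)=0$. $\square$

## 5 Counterexamples

**Proposition 8.** *For $d=1,2,3$, there are two mutually singular $d$-parameter laws on smooth shapes that produce the same law of projections under uniform poses. For $d=2$, almost all of these shapes have at most one real critical direction. For $d=3$, all of them are nondegenerate.*

*Proof.* Let $\rho_0(X,X')=\varphi(X)\varphi(X')$, where $\varphi$ is a smooth, radial, compactly supported probability density on $\mathbb R^3$. Let a subgroup $H\subset SO(3)$ act diagonally on $\mathbb R^3\times\mathbb R^3$. Choose $H$-invariant forms $P_j(k,k')$ of degree $j$, for $0\le j\le M$, with $P_0=P_1=0$. There is a unique polynomial $W$ of degree at most $M$ such that

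$$\int(k\cdot X+k'\cdot X')^j\,W\rho_0=P_j(k,k'),\qquad 0\le j\le M .$$

By uniqueness, $W$ is $H$-invariant. For small $\varepsilon>0$, the function $(1+\varepsilon W)\rho_0$ is a probability density. Draw $(X,X')$ from it. For $O\in O(3)$, let $f_O$ be the density of $X+OX'$. This is a smooth shape that depends smoothly on $O$. For $2\le j\le M$, its moments are

$$p_j(k)=c_j|k|^j+\varepsilon P_j(k,O^{\mathsf T}k),$$

where $c_j$ does not depend on $O$ and vanishes for odd $j$.

Our two laws are those of $[f_O]$, with $O$ uniform on $SO(3)$ or on $O(3)\setminus SO(3)$. The projection $P_Rf_O$ depends only on $R$ and $O^{\mathsf T}R$. For each $R$, the pose $O^{\mathsf T}R$ is uniform in both cases. So the projection laws agree. Moreover, $[f_O]$ is unchanged when $O$ is conjugated by $H$. It remains to choose $H$ and the $P_j$.

**One parameter.** Take $H=SO(3)$ and $P_2=k\cdot k'$. The class $[f_O]$ depends only on $\det O$ and a rotation angle $\theta$. The form $k\cdot O^{\mathsf T}k$ has eigenvalues $(\det O,\cos\theta,\cos\theta)$. Thus the second moments distinguish the two laws.

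**Two parameters.** Let $H$ be the rotations about $e_3$. Write $k=(\zeta,z)\in\mathbb C\times\mathbb R$ and $k'=(\zeta',z')$, and take

$$P_2=\operatorname{Re}(\zeta\bar\zeta'),\quad P_3=|k|^2z,\quad P_4=|k|^2\operatorname{Im}(\zeta\bar\zeta'),\quad P_5=|k|^4z' .$$

Conjugation moves the axis of $\pm O$ into a fixed plane through $e_3$, which leaves two parameters.

Suppose that $Oe_3\ne\pm e_3$, so that $(\zeta,\zeta')\neq0$ whenever $k\ne0$ and $k'=O^{\mathsf T}k$. A real vector $v\ne0$ in the kernel of $dF(k)$ leaves $z,z',|\zeta|^2,|\zeta'|^2$ and $\zeta\bar\zeta'$ stationary. It therefore rotates $\zeta$ and $\zeta'$ at the same rate $\theta\ne0$:

$$v=\theta\,e_3\times k,\qquad O^{\mathsf T}v=\theta\,e_3\times O^{\mathsf T}k .$$

Hence $k$ is parallel to $e_3-(\det O)Oe_3$. There is at most one real critical direction.

Now suppose that $[f_{O'}]=[f_O]$. For some $U\in O(3)$, the functions $z,z',\zeta\bar\zeta'$ agree on $(k,O'^{\mathsf T}k)$ and $(Uk,O^{\mathsf T}Uk)$. The first two functions show that $U=h_1$ and $O^{\mathsf T}U=h_2O'^{\mathsf T}$, where $h_1,h_2$ fix $e_3$. If $\det O\ne\det O'$, exactly one $h_i$ is a reflection. Equality of $\zeta\bar\zeta'$ then makes $\bar\zeta$ a constant multiple of $\zeta$, which is false. So the two laws are singular.

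**Three parameters.** Take $H$ trivial. Let $P_2,\dots,P_5$ depend only on $k$ and be generic, so that there is no critical direction (Section 3.2). For $j=1,\dots,6$, let $P_{2j+5}$ be $|k|^{2j+4}$ times the $j$th coordinate of $(k,k')$. Set the other forms to zero. A congruence $U$ between $f_O$ and $f_{O'}$ gives $(k,O'^{\mathsf T}k)=(Uk,O^{\mathsf T}Uk)$, and hence $O=O'$. $\square$

## 6 Theoretical Guarantee of Recovery

**Theorem 1.** *In the model of Section 3.1, assume the following.*

1. *The noise is independent of all other variables and has the same law in both models. Its characteristic functional has no zeros.*
2. *In both models, the pose has a density conditionally on the conformation. These densities may be unknown and different.*
3. *The CTF is*
$$\hat C_c(\omega)=\mathrm{Env}(\omega)\sin\big(\omega^{\mathsf T}D_c\,\omega+a|\omega|^4+a_0\big),$$
*with a fixed bounded envelope $\mathrm{Env}>0$, fixed real $a,a_0$, and a positive definite defocus matrix $D_c$. Alternatively, $c$ is recorded as part of the measurement, and each $\hat C_c$ is any bounded function that is not almost everywhere zero.*

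*Assume also one of the following.*

- *(a) The true conformation is almost surely regular, and its law has fewer than two degrees of freedom.*
- *(b) The true conformation is almost surely nondegenerate, and its law has at most two degrees of freedom. In both models, the pose is uniform conditionally on the conformation.*

*Then, for an arbitrary law $\mathbb P^{\rm gen}_{\rm conf}$ on shapes,*

$$\mathbb P^{\rm data}_{\rm meas}=\mathbb P^{\rm gen}_{\rm meas}\ \Longrightarrow\ \mathbb P^{\rm data}_{\rm conf}=\mathbb P^{\rm gen}_{\rm conf}.$$

*Proof.* **Step 1: noise, CTF and shifts.** Dividing the characteristic functionals by that of the noise shows that the noiseless measurements have the same law. We can therefore couple the two models so that, almost surely,

$$C_c*p=C_{c'}*p',\qquad p=S_{\mathbf t}P_Rf,\quad p'=S_{\mathbf t'}P_Qg .$$

The transforms $\hat p,\hat p'$ are entire of exponential type and nonzero at the origin. If $c$ is recorded, then $c=c'$, and analyticity gives $p=p'$.

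Otherwise, cancel the envelope and continue the identity to $\omega=re^{i\pi/4}u$, where $u$ is a real unit vector. There the sine has modulus asymptotic to $\frac12\exp(r^2u^{\mathsf T}D_cu)$. If $u^{\mathsf T}D_cu>u^{\mathsf T}D_{c'}u$, then $z\mapsto\hat p(zu)$ decays faster than every exponential along a ray. This is impossible for a nonzero entire function of exponential type [15, Chapter 5]. By symmetry, $D_c=D_{c'}$, and again $p=p'$.

Comparing centroids gives $\mathbf t=\mathbf t'$. Writing $G^N$ for the moment map of $g$, we conclude that

$$F^N\circ R=G^N\circ Q\quad\text{for all }N.\tag{6}$$

**Step 2: case (a).** Almost surely, $F^N$ is regular for all large $N$. Since $R$ has a density given $f$, its plane almost surely avoids the real critical directions of these maps. By (6), either $F^N\sim G^N$ or $(R,Q)$ is a match. By Lemma 2 with $Z=E_N$, a match has probability zero, because $Q$ has a density given $g$. Thus $[f]=[g]$ almost surely.

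**Step 3: reduction in case (b).** Choose a semialgebraic set $\mathcal P^\circ\subset\mathcal P_N$ of representatives for congruence. Let $\mathcal P^*\subset\mathcal P^\circ$ consist of the nondegenerate ones. Let $\mu_N,\nu_N$ be the laws of the representatives of $F^N,G^N$. The map to representatives is Lipschitz on countably many pieces. So $\mu_N$ is concentrated on a Borel set $E$ of $\sigma$-finite $\mathcal H^2$-measure.

Put $\mu=(\mu_N-\nu_N)^+$ and $\nu=(\mu_N-\nu_N)^-$. We will prove that

$$\mu(\mathcal P^*)=0.\tag{7}$$

This suffices. It bounds the total variation distance between $\mu_N$ and $\nu_N$ by the probability that $F^N$ is degenerate, which tends to zero. Truncation does not increase that distance, so $\mu_N=\nu_N$ for every $N$. The Borel maps that send $[f]$ to the class of $F^N$ separate points, and therefore generate the Borel $\sigma$-algebra. The two conformation laws are then equal.

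Suppose that (7) fails, and normalize $\mu,\nu$ to probability measures. Under uniform poses, the law of $F\circ R$ depends linearly on the law of the representative. By (6), $\mu$ and $\nu$ give the same law of $F\circ R$. There is therefore a new coupling $(F,R,G,Q)$ with the following properties:

- $F$ has law $\mu$, and $R$ is uniform given $F$;
- $G$ has law $\nu$, and $Q$ is uniform given $G$;
- $F\circ R=G\circ Q$.

Since $\mu\perp\nu$, the pair $(R,Q)$ is almost surely a match on the event $\{F\in\mathcal P^*\}$. We work on this event from now on.

**Step 4: almost every match lies in a good family.** Let $m$ be the restriction of $\mathcal H^2$ to $E\cap\mathcal P^*$. By Lemma 2, the conditional law of $F$ given $G$ is absolutely continuous with respect to $m$. So the law of $(F,G)$ is absolutely continuous with respect to $m\otimes\nu$.

Up to an $m$-null set, split $\mathcal P^*$ into countably many disjoint Borel sets $E^i$ with two properties. Each $E^i$ lies in a semialgebraic analytic manifold $A_i\subset\mathcal P^*$, and $m|_{E^i}$ gives no mass to semialgebraic sets of dimension less than $\dim A_i$. To do so, pass to an equivalent finite measure. For $d=0,1,\dots$ in turn, remove a countable union of $d$-dimensional manifolds that has maximal remaining mass. Split $\nu$ in the same way, with manifolds $B_j$.

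On each product of pieces, Fubini's theorem shows that semialgebraic subsets of $A_i\times B_j$ of positive codimension have probability zero. Almost surely, then, the match belongs to a branch that is defined and analytic near $(F,G)$ in $A_i\times B_j$. This gives a family (2) that satisfies (G1).

For fixed $G$, the critical values of $F\mapsto\operatorname{im}Q_m(F,G)$ form a null set, by Sard's theorem. The pose $Q$ is uniform given $G$. The same argument applies with the two models exchanged. Hence (G2) holds almost surely.

Among the points that satisfy (G2), those that violate (G3) form a semialgebraic set. Suppose that it has interior. There, (3) gives $\partial_vF\in\operatorname{im}dF$ on an open set of $k$. By Lemma 3 and homogeneity, $\partial_vF=dF\cdot\eta$ with $\eta$ linear. The component $|k|^2$ shows that $\eta$ is skew-symmetric. All $O(3)$-invariant polynomials are thus constant on an open piece of $A_i$. They separate orbits, so this piece lies in one congruence class. This is impossible, since $A_i\subset\mathcal P^\circ$ and $\dim A_i\ge2$. Hence (G3) also holds almost surely.

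**Step 5: comparison in four dimensions.** By Proposition 5 and a countable covering, some $A_i$ has an open subset $U$ that carries a lift $(\Phi,\iota_F)$ and satisfies $\mu(U\cap E^i)>0$. Choose a compact set $K\subset U\cap E^i$ with

$$\mu(K)>0,\qquad\nu(K)=0,\qquad\mathcal H^2(K)<\infty .$$

Let $\mathcal J(G)$ be the set of isolated linear solutions $\jmath$ of $\Phi\circ\jmath=G$. Its size is bounded uniformly in $G$. The first component $\Phi_0$ of $\Phi$ is a quadratic form with $\Phi_0(\jmath k)=|k|^2$, so each $\jmath$ is injective. Let $a(F),b(\jmath)\in\mathbb{RP}^3$ be the normals to the ranges of $\iota_F$ and $\jmath$. Define the finite measures

$$\alpha=a_*(\mu|_K),\qquad\beta=\int\sum_{\jmath\in\mathcal J(G)}\delta_{b(\jmath)}\,d\nu(G).$$

The compact set $X=a(K)$ has finite $\mathcal H^2$-measure. If $b(\jmath)=a(F)$ with $F\in K$, then $G=F\circ O$ for a linear map $O$. The first component shows that $O$ is orthogonal, so $G=F\in K$. Therefore $\beta(X)=0$.

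On the event $\{F\in K\}$, consider the plane $\Pi=\iota_F(\operatorname{im}R)\subset\mathbb R^4$. By Lemma 6, almost surely $\Pi=\jmath(\operatorname{im}Q)$ for some $\jmath\in\mathcal J(G)$. By compactness, $\Phi_0\ge c|\cdot|^2$ on the ranges of all $\iota_F$ with $F\in K$, for some $c>0$. In particular, this bound holds on $\Pi$.

Let $\jmath$ be any linear map with $\Phi_0\circ\jmath=|\cdot|^2$, and let $b$ be the normal to its range. The normal within $b^\perp$ to the image of a uniform plane is the direction of a centered Gaussian vector with covariance $\Phi_0|_{b^\perp}$. Relative to $\sigma_b$, the image plane therefore has density

$$\det(\Phi_0|_{b^\perp})\,\det(\Phi_0|_\Pi)^{-3/2}.$$

For the maps $\iota_F$ with $F\in K$, this density is bounded below by a positive constant. For all $\jmath$, it is uniformly bounded above at the planes on which $\Phi_0\ge c|\cdot|^2$. The two descriptions of $\Pi$ now give

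$$c'\int\sigma_a\,d\alpha(a)\ \le\ \mathbb P(F\in K,\ \Pi\in\cdot\,)\ \le\ C\int\sigma_b\,d\beta(b).$$

Lemma 7 yields $\alpha=0$, which contradicts $\mu(K)>0$. This proves (7) and the theorem. $\square$

Because the competing law is unrestricted, the theorem also applies to limits of generators.

**Corollary 2.** *Let the data satisfy Theorem 1. Consider a sequence of generators with values in one compact set of shapes in $L_2$ of a ball. Draw their imaging parameters independently of the shape, from one fixed law that satisfies the theorem. If their measurement laws converge weakly to $\mathbb P^{\rm data}_{\rm meas}$, then their conformation laws converge weakly to $\mathbb P^{\rm data}_{\rm conf}$.*

*Proof.* The laws of the generators are tight. For fixed imaging parameters, (1) is continuous in the shape. So every subsequential limit reproduces the data law, and Theorem 1 identifies it. $\square$

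Case (a) covers a latent segment, as used in the experiments of [1], whenever the true conformations are regular. Proposition 8 shows that "fewer than two" in (a) cannot become "at most two", and that (b) cannot be extended to three parameters. It also shows that nondegeneracy in (b) cannot be weakened to regularity, and that regularity in (a) cannot be dropped.

## 7 Conclusion

With unknown poses, distribution matching recovers every law on regular shapes with fewer than two degrees of freedom. Under uniform poses, it recovers every law on nondegenerate shapes with at most two. Neither threshold can be raised, and the continuous extension of the guarantee in [1] is false without a condition on the shapes.

These results concern exact image distributions in the continuous domain, and they give no convergence rates. They also do not cover true conformations with infinitely many real critical directions, such as mirror-symmetric ones, which the atomic statement in [1] includes.
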